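\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\astat}{\alpha_{\mathrm{stat}}}
\newcommand{\apriv}{\alpha_{\mathrm{priv}}}

\begin{document}
\title{Near-Optimal Differentially Private Sparse Linear Regression with Heavy-tailed Responses and Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{DP Sparse Regression with Heavy-tailed Responses and Covariates}
\institute{}
\maketitle

\begin{abstract}
Sparse linear regression under differential privacy (DP) is well understood for light-tailed data. For sub-Gaussian covariates and responses with only a $(1+\zeta)$-th moment, Tian et al.\ obtained an error whose privacy term is $\tilde O\bigl((s^*)^{\frac{1+2\zeta}{2+2\zeta}}(n\varepsilon)^{-\frac{\zeta}{1+\zeta}}\bigr)$, where $n$ is the sample size and $s^*$ the sparsity. We first give an $(\varepsilon,\delta)$-DP algorithm, DP-IHT-F, with error
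\[
\tilde O\Bigl(\sqrt{s^*/n}+\bigl(s^*/(n\varepsilon)\bigr)^{\frac{\zeta}{1+\zeta}}\Bigr)
\]
for every $\zeta>0$. It needs only four moments of the covariates, runs in linear time, and is told neither $\zeta$ nor the noise level. We then show that, when the noise is independent of the covariates, the same algorithm has error $\tilde O(\sqrt{s^*/n}+s^*/(n\varepsilon))$ with no moment or density condition on the noise. Lower bounds show that both rates are optimal up to logarithmic factors, even for Gaussian covariates. The main tool is a variant of private Peeling that charges each record only for its squared entries on the coordinates actually selected.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} limits what the output of an analysis can reveal about one record. Linear regression is among the most common analyses of personal data, and in fields such as genomics the dimension $d$ far exceeds the sample size $n$. For an $s^*$-sparse parameter and light-tailed data, noisy iterative hard thresholding (IHT) has error $\tilde O(\sqrt{s^*/n}+s^*/(n\varepsilon))$ \cite{cwz}.

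Heavy tails make the problem harder. The influence of a record has to be limited by clipping, and clipping creates bias. Tian, Ding, Tao, Xiang and Wang \cite{tian} studied sub-Gaussian covariates and noise with a $(1+\zeta)$-th moment, $\zeta\in(0,1]$. Their main theorem \cite[Theorem 2]{tian} bounds the error of the algorithm DP-IHT-H by
\begin{equation}\label{eq:old}
\tilde O\Bigl((s^*)^{\frac12}\,n^{-\frac{\zeta}{1+\zeta}}+(s^*)^{\frac{1+2\zeta}{2+2\zeta}}\,(n\varepsilon)^{-\frac{\zeta}{1+\zeta}}\Bigr).
\end{equation}
For constant error this asks for about $(s^*)^{1+1/(2\zeta)}/\varepsilon$ samples, an exponent that blows up as the tails get heavier. The algorithm is also tuned using $\zeta$, and the covariates must still be light-tailed. This leaves the following question: what is the optimal rate, and can it be reached efficiently when the covariates are heavy-tailed too and the tails of the noise are unknown?

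\medskip\noindent{\bf Our Contributions.} We answer this question up to logarithmic factors.
\begin{enumerate}
\item We propose DP-IHT-F, an $(\varepsilon,\delta)$-DP algorithm that uses $O(nd)$ arithmetic operations and has error
\[
\tilde O\Bigl(\sqrt{\frac{s^*}{n}}+\Bigl(\frac{s^*}{n\varepsilon}\Bigr)^{\frac{\zeta}{1+\zeta}}\Bigr)
\]
for all $\zeta>0$ at once (Theorems \ref{thm:dp} and \ref{thm:main}). For $\zeta\le1$ this improves \eqref{eq:old} by the factor $(s^*)^{1/(2+2\zeta)}$, and constant error needs only $\tilde O(s^*/\varepsilon)$ samples. Sub-Gaussianity of the covariates is replaced by a fourth moment bound.
\item If the noise is independent of the covariates, the same algorithm with the same inputs attains the Gaussian rate $\tilde O(\sqrt{s^*/n}+s^*/(n\varepsilon))$ (Theorem \ref{thm:ind}). The second algorithm of \cite{tian} has privacy term $\tilde O((s^*)^{3/2}/(n\varepsilon))$ and needs two-sided bounds on the noise density. Both of our rates can also be reached without knowing $s^*$ (Theorem \ref{thm:adapt}).
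\item We prove that these rates are optimal up to logarithmic factors, already for Gaussian covariates (Theorem \ref{thm:lower}). So covariates with four moments cost at most a logarithmic factor more than Gaussian ones.
\end{enumerate}

\section{Related Work}

The privacy exponent $\zeta/(1+\zeta)$ is familiar from heavy-tailed mean estimation \cite{bd,ksu}, where the error grows polynomially with $d$. Without privacy, Huber regression under a $(1+\zeta)$-th moment was analyzed in \cite{szf}; see \cite{taj} for recent work on regression without a variance.

Besides \cite{tian}, two papers are closest to ours. Hu et al.\ \cite{hu} allow heavy-tailed covariates but need at least two moments. In $\ell_2$ error, their bounds are $\tilde O(s^*/\sqrt{n\varepsilon})$ for the linear model and $\tilde O((s^*)^{3/4}/\sqrt{n\varepsilon})$ for smooth, strongly convex losses. Our bound at $\zeta=1$ is $\tilde O(\sqrt{s^*/(n\varepsilon)})$. Chang et al.\ \cite{chang} analyze Huber IHT with ordinary Peeling \cite{dsz} when the noise has a finite conditional variance, choosing the Huber parameter according to the moment order. For light-tailed covariates and a known $\zeta\ge1$ we therefore claim no new exponent. What is new here is the optimal rate for $\zeta<1$, the optimal rate for every $\zeta$ under heavy-tailed covariates, and the adaptation. Recent work on sparse estimation under pure DP \cite{css} and shuffled DP \cite{shuffle} concerns light-tailed data.

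Our selection step builds on two ideas. Retiring a record once its own budget is spent is the principle of individual privacy filters \cite{fz,kms}. Gupta et al.\ \cite{gupta} showed that repeated exponential mechanisms \cite{mt} remain private when the realized nonnegative scores of each record have a bounded sum. We prove a counterpart for signed scores with a bounded sum of \emph{squares}. The utility analysis uses the fact that DP implies generalization \cite{dfh,bns}, in a multiplicative form related to \cite{fs}. We also use pairwise differences to symmetrize the noise, as in \cite{pjl}, and geometrically shrinking steps, as in \cite{shen}.

\section{Preliminaries}

\begin{definition}[Differential Privacy \cite{dmns}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ by replacing one record.
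\end{definition}

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. We use two standard mechanisms \cite{dr}. Adding $\mathrm{Lap}(B/\varepsilon)$ to a scalar of sensitivity $B$ is $(\varepsilon,0)$-DP. Adding Gaussian noise of standard deviation larger than $B\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate of a vector of $\ell_2$-sensitivity $B$ is $(\varepsilon,\delta)$-DP.

Let $\psi_\tau(z)=\operatorname{sign}(z)\min\{|z|,\tau\}$ be the derivative of the Huber loss. The map $H_s$ keeps the $s$ largest coordinates in absolute value and sets the rest to zero. We write $\|z\|_{(k)}=\max_{|I|\le k}\|z_I\|_2$ and $\|Z\|_{L_p}=(\E|Z|^p)^{1/p}$.

We observe $n$ i.i.d.\ copies of $(x,y)\in\mathbb R^d\times\mathbb R$ with $y=x^\top\beta^*+\xi$.

\begin{assumption}\label{as:x}
We assume the following.
\begin{enumerate}
\item $\|\ip xu\|_{L_4}\le1$ for all unit vectors $u$, and $\operatorname{Cov}(x)\succeq c_lI$ for some $c_l>0$.
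\item $\|\beta^*\|_0\le s^*$ and $\|\beta^*\|_2\le L$.
\end{enumerate}
\end{assumption}
The bound $1$ is a normalization. The covariates of \cite{tian} satisfy it after rescaling by a constant.

\begin{assumption}\label{as:mom}
We have $\E[\xi\mid x]=0$, and one of the following holds.
\begin{enumerate}
\item[(a)] $\E[|\xi|^{1+\zeta}\mid x]\le\sigma^{1+\zeta}$ almost surely, for some $\zeta>0$. Put $\bar\sigma=\sigma$.
\item[(b)] $\E|\xi|^{1+\zeta}\le\sigma^{1+\zeta}$ for some $\zeta\in(0,1]$, and $\|\ip xu\|_{L_p}\le K_0\sqrt p$ for all unit $u$ and $p\ge1$. Put $\bar\sigma=(\log n+1/\zeta)^2\sigma$.
\end{enumerate}
\end{assumption}
The moment assumption of \cite{tian} does not say how $\xi$ may depend on $x$, and some centering given $x$ is needed to identify $\beta^*$. Case (a) reads the moment bound conditionally. Case (b) reads it unconditionally and keeps their sub-Gaussian covariates. Independent noise is treated in Section \ref{sec:ind}.

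\section{DP Iterative Hard Thresholding with Filtered Peeling}

There are three obstacles to the optimal rate.

First, \eqref{eq:old} comes from bounding the Huber bias in each coordinate and multiplying by $\sqrt{s^*}$. For random covariates the bias can be bounded directly in $\ell_2$, and every later step has to preserve that gain.

Second, ordinary Peeling calibrates its noise to the largest entry that a record could have. Heavy-tailed covariates can only be clipped at a level that grows like a power of $s^*$, and this power then multiplies the noise. Clipping the $\ell_2$ norm of a record on the selected coordinates would avoid the loss, but those coordinates are not known in advance. Algorithm \ref{alg:peel} does this clipping while it selects. Each record adds up its squared entries on the coordinates selected so far, and leaves once the total exceeds $R^2=O(s^*)$. Single entries may be as large as $R$, yet up to logarithms the noise is what Peeling needs for entries of size $O(1)$.

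Third, the best Huber parameter depends on $\zeta$ and $\sigma$. We tie it instead to a radius $r_t$ that shrinks geometrically, and reject any step longer than $2r_t$. While $r_t$ is above the optimal error, the iteration contracts. Afterwards, all remaining steps together are too short to do harm.

With a sufficiently small absolute constant $c_0>0$, the parameters are
\begin{gather*}
\kappa=\frac{c_l}4,\quad \gamma=c_0\kappa^2,\quad s=\Bigl\lceil\frac{17s^*}{\kappa^2}\Bigr\rceil,\quad k=s+s^*,\quad M=\Bigl\lceil\frac k{\gamma^2}\Bigr\rceil,\quad R=\frac{\sqrt M}{\gamma^2},\\
m=\Bigl\lfloor\frac n{6T}\Bigr\rfloor,\quad h=\lceil3\log(2nd)\rceil,\quad \delta_0=\min\{\delta,e^{-h}\},\quad \ell=\log\frac3{\delta_0},\\
\rho_1=\frac{\gamma^3m\varepsilon}{Mh\ell},\qquad \rho_2=\gamma\sqrt{\frac m{Mh}}.
\end{gather*}

\begin{algorithm}[t]
\caption{DP IHT with Filtered Peeling (DP-IHT-F)}\label{alg:main}
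\textbf{Input}: $n$ records, sparsity $s^*$, bounds $c_l$ and $L$, number of steps $T$, privacy parameters $\varepsilon,\delta$.
\begin{algorithmic}[1]
\STATE Pair the records and replace each pair by $\bigl(\frac{x-x'}2,\frac{y-y'}2\bigr)$. Form $3T$ disjoint batches of size $m$. Each Threshold, Select and Estimate step uses a new batch. Set $\beta^0=0$.
\FOR{$t=0$ to $T-1$}
\STATE Let $\beta=\beta^t$ and $r=r_t:=L(1-\kappa/2)^t$.
\STATE \textbf{Threshold:} Let $\bar\tau=\rho_1r$ and $\hat W=\frac1m\sum_i\psi_{\bar\tau}(y_i-x_i^\top\beta)^2+\mathrm{Lap}\bigl(\frac{\bar\tau^2}{m\varepsilon}\bigr)$. Set $\tau=\bar\tau$ if $\hat W\le7\rho_2^2r^2$, and $\tau=\min\{\rho_1,\rho_2\}r$ otherwise. In the next two steps, $a_i=\psi_\tau(y_i-x_i^\top\beta)$.
\STATE \textbf{Select:} If $M<d$, get $J$ from Algorithm \ref{alg:peel}. Otherwise set $J=[d]$. Let the columns of $U$ be the standard basis vectors indexed by $J$.
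\STATE \textbf{Estimate:} With $Z$ a standard Gaussian vector, let
\[
\hat g=U\Bigl(\frac1m\sum_ia_i\,U^\top x_i\,\one\{\|U^\top x_i\|_2\le R\}+\frac{3\tau R\sqrt\ell}{m\varepsilon}Z\Bigr).
\]
\STATE \textbf{Update:} Set $\beta^{t+1}=H_s(\beta+\hat g)$ if this point is within distance $2r$ of $\beta$, and $\beta^{t+1}=\beta$ otherwise.
\ENDFOR
\STATE \textbf{return} $\beta^T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Filtered Peeling}\label{alg:peel}
\textbf{Input}: $(x_i,a_i)_{i\le m}$ with $|a_i|\le\tau$. For any $x$, let $\tilde x$ have entries $\tilde x_j=\psi_R(x_j)$.
\begin{algorithmic}[1]
\STATE Let $\theta=m\varepsilon/(8\tau R\ell)$.
\FOR{$l=1$ to $M$}
\STATE Let $w_l(x)=\one\{\sum_{l'<l}\tilde x_{j_{l'}}^2\le R^2\}$ and $G_l=\frac1m\sum_iw_l(x_i)\,a_i\,\tilde x_i$.
\STATE Draw $(j_l,\varsigma_l)$ from the pairs $(j,\varsigma)$ with $j\notin\{j_1,\dots,j_{l-1}\}$ and $\varsigma=\pm1$, with probability proportional to $\exp(\theta\varsigma G_{l,j})$.
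\ENDFOR
\STATE \textbf{return} the transcript $\pi=(j_l,\varsigma_l)_{l\le M}$ and $J=\{j_1,\dots,j_M\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dp}
Filtered Peeling is $(\varepsilon,\delta_0)$-DP, and DP-IHT-F is $(\varepsilon,\delta)$-DP.
\end{theorem}

The error bounds are stated in terms of
\[
\astat=\sqrt{\frac{s^*T\log(2nd)}n},\qquad \apriv=\frac{s^*T\log(2nd)\log(2nd/\delta)}{n\varepsilon}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:x} and \ref{as:mom} hold. There is a constant $C$, depending only on $c_l$ (and on $K_0$ in case (b)), such that if $\apriv\le1/C$, then with probability at least $1-C(nd)^{-2}$,
\[
\|\beta^T-\beta^*\|_2\le C\bar\sigma\Bigl(\astat+\apriv^{\frac\zeta{1+\zeta}}\Bigr)+CLe^{-c_lT/8}.
\]
The algorithm then uses $O(nd)$ arithmetic operations.
\end{theorem}

\noindent\textbf{Remark.} With $T=\lceil8c_l^{-1}\log n\rceil$ the last term is at most $CL/n$. It is negligible when $L$ and $\sigma$ are constants, as in \cite{tian}, and a larger ratio $L/\sigma$ only adds $O(\log(L/\sigma))$ to $T$. For $\zeta\le1$ the term $\astat$ is dominated, so the bound becomes
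\[
O\biggl(\bar\sigma\Bigl(\frac{s^*\log n\,\log(nd)\log(nd/\delta)}{n\varepsilon}\Bigr)^{\frac\zeta{1+\zeta}}\biggr).
\]
The condition on $\apriv$ says $n\ge\tilde\Omega(s^*/\varepsilon)$. For $n\le s^*/\varepsilon$, the bound \eqref{eq:old} is no better than returning zero.

\section{Independent Noise and Unknown Sparsity}\label{sec:ind}

The exponent $\zeta/(1+\zeta)$ is caused by rare large errors whose law depends on $x$. When there is no such dependence, a small Huber parameter is better, and the Threshold step switches to one if needed.

\begin{assumption}\label{as:ind}
The noise $\xi$ is independent of $x$, and $\Pr[|\xi|>\sigma_0]\le c_l^2/64$.
\end{assumption}
Every noise distribution satisfies the inequality for some $\sigma_0$. If $\E|\xi|^{1+\zeta}\le\sigma^{1+\zeta}$, one may take $\sigma_0=64\sigma/c_l^2$.

\begin{theorem}\label{thm:ind}
Let Assumptions \ref{as:x} and \ref{as:ind} hold. There is a constant $C$, depending only on $c_l$, such that if $\apriv\le1/C$, then with probability at least $1-C(nd)^{-2}$, DP-IHT-F satisfies
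\[
\|\beta^T-\beta^*\|_2\le C\sigma_0(\astat+\apriv)+CLe^{-c_lT/8}.
\]
\end{theorem}

\noindent\textbf{Remark.} This improves the privacy term of \cite[Theorem 5]{tian} by a factor $\sqrt{s^*}$. The noise may be skewed, discrete or without a mean. The bound stated in \cite{tian} has no sampling term, but a term of order $\sqrt{s^*/n}$ is unavoidable for Gaussian noise even without privacy \cite{rwy}.

\begin{theorem}\label{thm:adapt}
Let $K=\lceil\log_2n\rceil+1$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that is not given $s^*$ and satisfies the error guarantees of Theorems \ref{thm:main} and \ref{thm:ind}, with $T$ replaced by $K(T+K)$ in the definitions of $\astat$ and $\apriv$.
\end{theorem}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $x\sim N(0,I_d/2)$, $1\le s^*\le d$, $n\ge s^*/\varepsilon$, $\delta\le\varepsilon/\sqrt{s^*}$ and $L\ge\sigma$. Let $\hat\beta$ be any $(\varepsilon,\delta)$-DP estimator.
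\begin{enumerate}
\item For every $\zeta>0$, there is a model satisfying Assumptions \ref{as:x} and \ref{as:mom}(a) in which $\|\hat\beta-\beta^*\|_2\ge c_\zeta\,\sigma\,(s^*/(n\varepsilon))^{\zeta/(1+\zeta)}$ with probability at least $1/300$.
\item There is a model satisfying Assumption \ref{as:x}, with independent $N(0,\sigma^2)$ noise, in which $\|\hat\beta-\beta^*\|_2\ge c\,\sigma s^*/(n\varepsilon)$ with probability at least $1/300$.
\end{enumerate}
Here $c>0$ is absolute and $c_\zeta>0$ depends only on $\zeta$.
\end{theorem}

\noindent\textbf{Remark.} The condition on $\delta$ holds whenever $\delta\le1/n$. The proof is a score attack \cite{score}. Part 2 is of a known type \cite{cwz,score} and is included because the same proof gives it. Together with the classical lower bound of order $\sigma\sqrt{s^*/n}$, the theorem shows that Theorems \ref{thm:main}--\ref{thm:adapt} are optimal up to logarithmic factors.

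\section{Conclusion}

We determined the rate of DP sparse regression with heavy-tailed responses for every moment order, up to logarithmic factors. One linear-time algorithm attains it with four moments of the covariates and no knowledge of the noise. The exact logarithmic factors remain open, as does the case of covariates with fewer than four moments. Our results are theoretical, and we have not tried to optimize the constants.

\appendix

\section{Proof of Theorem \ref{thm:dp}}

\begin{proof}
Take two inputs of Algorithm \ref{alg:peel} that differ in one record, $(x,a)$ versus $(x',a')$. Fix the first $l-1$ selections, and let $P_l,P_l'$ be the two laws of the next one. The weight $w_l$ of a record depends only on that record and the earlier selections. Hence all other records contribute equally to both laws, and
\[
P_l'=\frac{P_l\,e^{-b_l}}{\E_{P_l}e^{-b_l}},\qquad b_l(j,\varsigma)=\frac{\varepsilon\,\varsigma}{8\tau R\ell}\bigl(w_l(x)a\tilde x_j-w_l(x')a'\tilde x'_j\bigr).
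\]
Along every transcript, $\sum_lw_l(x)\tilde x_{j_l}^2\le2R^2$: the terms before the last $l$ with $w_l(x)=1$ sum to at most $R^2$, and that last term is at most $R^2$. The same holds for $x'$. With $\lambda=\ell/\varepsilon\ge1$ we get
\begin{equation}\label{eq:path}
|\lambda b_l(j,\varsigma)|\le\tfrac14\ \text{ for all }(j,\varsigma),\qquad \sum_l\lambda^2b_l(j_l,\varsigma_l)^2\le\tfrac18 .
\end{equation}

We have $e^{w-w^2}\le1+w$ for $w\ge-1/2$. For $|z|\le1/4$, the choice $w=z-z^2$ satisfies $w^2\le2z^2$, so $e^{z-3z^2}\le1+z-z^2$. Also $e^{-b}\le1-b+b^2$ for $|b|\le1$. Writing $\E_l=\E_{P_l}$ and using $\lambda\ge1$,
\[
\E_le^{\lambda b_l-3\lambda^2b_l^2}\le\exp\bigl(\lambda\E_lb_l-\lambda\E_lb_l^2\bigr)\le\bigl(\E_le^{-b_l}\bigr)^{-\lambda}.
\]
The privacy loss is $\Lambda=\sum_l\bigl(b_l(j_l,\varsigma_l)+\log\E_le^{-b_l}\bigr)$. Applying the last display successively for $l=M,\dots,1$ gives, under the first input,
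\[
\E\exp\Bigl(\lambda\Lambda-3\lambda^2\sum_lb_l(j_l,\varsigma_l)^2\Bigr)\le1.
\]
By \eqref{eq:path}, $\E e^{\lambda\Lambda}\le e^{3/8}$. So $\Pr[\Lambda>\varepsilon]\le e^{3/8-\ell}\le\delta_0$, and Algorithm \ref{alg:peel} is $(\varepsilon,\delta_0)$-DP.

The Threshold step is a Laplace mechanism with sensitivity $\bar\tau^2/m$. The Estimate step is a Gaussian mechanism with sensitivity $2\tau R/m$. Each original record affects one record of at most one batch. That batch is read by one mechanism, which is $(\varepsilon,\delta_0)$-DP for all values of the earlier outputs. Everything afterwards is post-processing with respect to that batch. \qed
\end{proof}

\section{Lemmas for Theorems \ref{thm:main} and \ref{thm:ind}}

In this section $C$ denotes absolute constants, which in particular do not depend on $\gamma$. We use Bernstein's inequality in the following form \cite{pinelis}. If $Y_1,\dots,Y_m$ are i.i.d.\ in a Euclidean space, with $\|Y_i\|_2\le B$ and $\E\|Y_i\|_2^2\le\nu^2$, then with probability at least $1-2e^{-z}$,
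\begin{equation}\label{eq:bern}
\Bigl\|\frac1m\sum_iY_i-\E Y_1\Bigr\|_2\le\nu\sqrt{\frac{2z}m}+\frac{2Bz}m .
\end{equation}

From here through Appendix \ref{app:adapt}, $(x,y)$ and $\xi$ refer to a differenced record. It follows the linear model with the same $\beta^*$, and it satisfies $\|\ip xu\|_{L_4}\le\|u\|_2$ and $\E xx^\top\succeq2\kappa I$. Assumption \ref{as:mom} is preserved, by Minkowski's inequality and the tower property. Under Assumption \ref{as:ind}, the new noise is symmetric, is independent of $x$, and has $\Pr[|\xi|>\sigma_0]\le\kappa^2/2$.

The condition on $\apriv$ lets us assume $\rho_1\ge\gamma^{-2}$. Since $\rho_1\le\rho_2^2$, both $\rho_1$ and $\rho_2$ are at least $1/\gamma$. The definitions give
\begin{equation}\label{eq:par}
\rho_2\sqrt{\frac{Mh}m}=\gamma,\qquad \frac{\tau R\sqrt M\,h\ell}{m\varepsilon}\le\gamma r\quad\text{whenever }\tau\le\rho_1r.
\end{equation}

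We start with two properties of Filtered Peeling. The first says that, for a fresh record, filtering and clipping barely change the relevant linear functions.

\begin{lemma}\label{lem:Q}
Fix a transcript $\pi$ and a $k$-sparse unit vector $u_2$. Let $u_1$ be the unit vector with entry $\varsigma_l/\sqrt M$ in position $j_l$, $l\le M$, and put
\[
Q_1(x)=\frac1{\sqrt M}\sum_lw_l(x)\varsigma_l\tilde x_{j_l},\qquad Q_2(x)=\frac1M\sum_lw_l(x)\ip{\tilde x}{u_2}.
\]
For $o=1,2$ we have $|Q_o|\le R\sqrt M$ and $\|Q_o-\ip x{u_o}\|_{L_2}\le8\gamma$. Under Assumption \ref{as:mom}(b), also $\|Q_o\|_{L_p}\le C_1p$ for all $p\ge4$, where $C_1\ge\max\{1,K_0\}$ depends only on $K_0$.
\end{lemma}

\begin{proof}
The first bound follows from $|\tilde x_j|\le R$ and $k\le M$.

Let $F=M^{-1/2}\max_l|\sum_{l'\ge l}\varsigma_{l'}x_{j_{l'}}|$. We bound it by the usual dyadic argument \cite{moricz}. Counting from the end of the sequence, every suffix is a union of dyadic blocks with at most one block of each length $2^i\le M$. There are at most $M/2^i$ blocks of length $2^i$. The sum over one of them has $L_4$ norm at most $2^{i/2}$, because the $j_l$ are distinct. Thus
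\[
\|F\|_{L_4}\le M^{-1/2}\sum_{2^i\le M}(M/2^i)^{1/4}2^{i/2}\le7 .
\]

Let $\mathcal E=\{\|x_J\|_2>R\}$. By Markov's inequality, $\Pr[\mathcal E]\le M/R^2=\gamma^4$. The weights $w_l(x)$ are nonincreasing in $l$, and all equal $1$ outside $\mathcal E$. Since $|x_j-\tilde x_j|\le x_j^2/R$,
\[
|Q_o-\ip x{u_o}|\le\one_{\mathcal E}F_o+\frac1R\sum_j|u_{o,j}|\,x_j^2,\qquad F_1=F,\quad F_2=|\ip x{u_2}|.
\]
The first term has $L_2$ norm at most $\Pr[\mathcal E]^{1/4}\|F_o\|_{L_4}\le7\gamma$. The second has $L_2$ norm at most $\sqrt M/R=\gamma^2$.

In case (b), the same dyadic argument gives $\|F_o\|_{L_p}\le7K_0\sqrt p$ for $p\ge4$, and $\|x_j^2\|_{L_p}\le2K_0^2p$. This proves the last claim. \qed
\end{proof}

The transcript depends on the sample. For heavy-tailed functions, a union bound over transcripts is too costly. We apply it only to a truncated part, and control the remainder by privacy.

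\begin{lemma}\label{lem:gen}
Let $\pi$ be the output of a $(1,\delta_0)$-DP algorithm on i.i.d.\ records $z_1,\dots,z_m$, taking at most $e^H$ values, with $H\ge h$. For each value $\pi$, let $f_\pi=f'_\pi+f''_\pi$ be a function of one record with $|f_\pi|\le B$, $\|f'_\pi\|_{L_2}\le\nu$ and $\|f''_\pi\|_{L_1}\le\mu$, where $\nu>0$. With probability at least $1-3e^{-h}-2m\delta_0$,
\[
\Bigl|\frac1m\sum_if_\pi(z_i)-\E_zf_\pi(z)\Bigr|\le C\Bigl(\nu\sqrt{\frac Hm}+\mu+\frac{Bh}m\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\lambda=\nu\sqrt{m/H}$ and $f^\circ_\pi=\psi_\lambda(f'_\pi)$. Apply \eqref{eq:bern} at level $2H$ and a union bound. With probability at least $1-2e^{-h}$, the sample mean of every $f^\circ_\pi$ is within $6\nu\sqrt{H/m}$ of its expectation.

The remainder $p_\pi=|f_\pi-f_\pi^\circ|$ is at most $B'=B+\lambda$ and has mean at most $\mu'=\mu+\nu^2/\lambda$. Let $Y=\sum_ip_\pi(z_i)$. For $t>0$,
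\[
t\Pr[Y\ge t]\le\sum_i\E\Bigl[p_\pi(z_i)\,\one\Bigl\{\sum_{j\ne i}p_\pi(z_j)\ge t-B'\Bigr\}\Bigr].
\]
Let $\pi^i$ be the output when $z_i$ is replaced by an independent copy. For fixed data, the $i$-th integrand is a function of $\pi$ with values in $[0,B']$. By DP, its expectation is at most $\delta_0B'$ plus $e$ times the same expectation with $\pi^i$ in place of $\pi$. Now $z_i$ is independent of $(\pi^i,(z_j)_{j\ne i})$, and this tuple has the same law as $(\pi,(z_j)_{j\ne i})$. So the $i$-th term is at most $e\mu'\Pr[Y\ge t-B']+\delta_0B'$. For $t\ge e^2m\mu'+B'$ this gives
\[
\Pr[Y\ge t]\le e^{-1}\Pr[Y\ge t-B']+m\delta_0 .
\]
Iterating $h$ times yields $\Pr[Y\ge e^2m\mu'+hB']\le e^{-h}+2m\delta_0$.

On the two good events the deviation is at most $6\nu\sqrt{H/m}+(e^2+1)\mu'+hB'/m$. Both $\nu^2/\lambda$ and $\lambda h/m$ are at most $\nu\sqrt{H/m}$, which proves the lemma. \qed
\end{proof}

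We next analyze one iteration. Fix $\beta$ and $r>0$ such that $\Delta=\beta^*-\beta$ has $\|\Delta\|_2\le r$.

Let $\mathcal Q$ be the set of functions $q(x)$ with $\|q\|_{L_2}\le1$. Under Assumption \ref{as:mom}(b), we also require $\|q\|_{L_p}\le C_1p$ for all $p\ge4$. This set contains the constant $1$, the functions $Q_o/2$, and $\ip xu\one_{\mathcal E}(x)$ for every unit $u$ and measurable $\mathcal E$. Put
\[
b(\tau)=\sup_{q\in\mathcal Q}|\E[\psi_\tau(\xi)q(x)]|,\qquad V(\tau)=\sup_{q\in\mathcal Q}\E[\psi_\tau(\xi)^2q(x)^2].
\]
Call $\tau$ \emph{admissible} if
\[
r/\gamma\le\tau\le\rho_1r,\quad b(\tau)\le\gamma r,\quad V(\tau)\le25\rho_2^2r^2,\quad \Pr[|\xi|>\tau/2]\le\kappa^2/2 .
\]
Let $\sigma_1=\sigma$ in case (a). In case (b), let $p=4+\log n+1/\zeta$ and $\sigma_1=4eC_1^2p^2\sigma$. Then $\sigma_1=O(\bar\sigma)$ in both cases. Define
\[
r_*=\begin{cases}\gamma^{-1}\sigma_1\bigl(\rho_1^{-\zeta/(1+\zeta)}+\rho_2^{-1}\bigr)&\text{under Assumption \ref{as:mom}},\\[2pt] 2\sigma_0\bigl(\rho_1^{-1}+\rho_2^{-1}\bigr)&\text{under Assumption \ref{as:ind}}.\end{cases}
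\]

\begin{lemma}[Threshold]\label{lem:tau}
If $r\ge r_*$, the Threshold step returns an admissible $\tau$ with probability at least $1-3e^{-h}$.
\end{lemma}

\begin{proof}
Both possible values of $\tau$ lie in $[r/\gamma,\rho_1r]$. Let $W=\E\psi_{\bar\tau}(y-x^\top\beta)^2$. By \eqref{eq:bern} with $\nu^2=\bar\tau^2W$ and the Laplace tail bound, with probability at least $1-3e^{-h}$,
\[
|\hat W-W|\le\frac W2+\frac{4\bar\tau^2h}{m\varepsilon}\le\frac W2+\rho_2^2r^2 .
\]
Since $\psi_{\bar\tau}$ is $1$-Lipschitz, $\sqrt W$ differs from $\|\psi_{\bar\tau}(\xi)\|_{L_2}$ by at most $r\le\rho_2r$. So on this event:
\begin{enumerate}
\item[(i)] if $\|\psi_{\bar\tau}(\xi)\|_{L_2}\le\rho_2r$, then $\hat W\le7\rho_2^2r^2$;
\item[(ii)] if $\hat W\le7\rho_2^2r^2$, then $\|\psi_{\bar\tau}(\xi)\|_{L_2}\le5\rho_2r$.
\end{enumerate}

Under Assumption \ref{as:ind}, symmetry and independence give $b(\tau)=0$ and $V(\tau)=\E\psi_\tau(\xi)^2$. The bound on $V$ follows from (ii) if $\hat W\le7\rho_2^2r^2$, and from $\tau\le\rho_2r$ otherwise. Also $\tau\ge\min\{\rho_1,\rho_2\}r_*\ge2\sigma_0$. So $\tau$ is admissible.

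Under Assumption \ref{as:mom}, we have $\bar\tau\ge\gamma^{-1}\sigma_1\rho_1^{1/(1+\zeta)}$. Therefore $\Pr[|\xi|>\bar\tau/2]\le2\sigma/\bar\tau\le2\gamma\le\kappa^2/2$, and
\[
\eta:=(\sigma/\bar\tau)^{1+\zeta}\le(\gamma\sigma/\sigma_1)^{1+\zeta}/\rho_1 .
\]
It suffices to prove $b(\bar\tau)\le\gamma r$ and $V(\bar\tau)\le\rho_2^2r^2$, since (i) then gives $\tau=\bar\tau$. Because $\E[\xi\mid x]=0$, we have $|\E[\psi_{\bar\tau}(\xi)q]|\le\E[|\xi|\one\{|\xi|>\bar\tau\}|q|]$.

In case (a), conditioning on $x$ gives $b(\bar\tau)\le\bar\tau\eta\le\gamma r$. If $\zeta\le1$, then $V(\bar\tau)\le\bar\tau^2\eta\le\rho_1r^2\le\rho_2^2r^2$. If $\zeta>1$, then $V(\bar\tau)\le\sigma^2\le\rho_2^2r^2$.

In case (b), let $p'=p/(p-1)\le1+\zeta$. Since $\rho_1^{1/p}\le n^{1/p}\le e$, we have $\eta^{1/p'}\le\gamma/(4C_1^2p^2\rho_1)$. Both $\E[|\xi/\bar\tau|^{p'}\one\{|\xi|>\bar\tau\}]$ and $\E|\psi_{\bar\tau}(\xi)/\bar\tau|^{2p'}$ are at most $\eta$. H\"older's inequality gives
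\[
b(\bar\tau)\le C_1p\,\bar\tau\eta^{1/p'}\le\gamma r,\qquad V(\bar\tau)\le(2C_1p)^2\bar\tau^2\eta^{1/p'}\le\rho_1r^2\le\rho_2^2r^2 ,
\]
as required. \qed
\end{proof}

For the rest of this section, fix an admissible $\tau$ and write
\[
a=\psi_\tau(y-x^\top\beta)=\psi_\tau(\xi)+\phi,\qquad g=\E[ax].
\]
Then $|\phi|\le|\ip x\Delta|$, so $\|\phi\|_{L_4}\le r$.

\begin{lemma}[Curvature]\label{lem:curv}
There is a symmetric matrix $A$ with $\kappa I\preceq A\preceq I$ and $\|g-A\Delta\|_2\le\gamma r$. In particular, $\|g\|_2\le2r$.
\end{lemma}

\begin{proof}
We can write $\phi=\omega\ip x\Delta$ with $\omega\in[0,1]$, where $\omega=1$ unless $|\xi|>\tau/2$ or $|\ip x\Delta|>\tau/2$. This exception has probability at most $\kappa^2/2+4\gamma^2\le\kappa^2$. Let $A=\E[\omega xx^\top]\preceq I$. For a unit vector $u$, Cauchy--Schwarz gives $u^\top Au\ge2\kappa-\kappa\|\ip xu\|_{L_4}^2\ge\kappa$. Finally, $\|g-A\Delta\|_2=\|\E[\psi_\tau(\xi)x]\|_2\le b(\tau)\le\gamma r$. \qed
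\end{proof}

\begin{lemma}[Select]\label{lem:sel}
With probability at least $1-Cme^{-h}$, we have $\|g_{J^c}\|_{(k)}\le C\gamma r$.
\end{lemma}

\begin{proof}
We may assume $M<d$. For each transcript $\pi$, fix a $k$-sparse unit vector $u_2$, supported outside $J$, with $\ip g{u_2}=\|g_{J^c}\|_{(k)}$. Define $u_1,Q_1,Q_2$ as in Lemma \ref{lem:Q}. For $o=1,2$, split $f_\pi=aQ_o$ into
\[
f'_\pi=\psi_\tau(\xi)Q_o+\phi\ip x{u_o},\qquad f''_\pi=\phi\,(Q_o-\ip x{u_o}).
\]
Then $|f_\pi|\le\tau R\sqrt M$, $\|f'_\pi\|_{L_2}\le2\sqrt{V(\tau)}+r\le11\rho_2r$ and $\|f''_\pi\|_{L_1}\le8\gamma r$. Moreover,
\[
|\E f_\pi-\ip g{u_o}|\le3b(\tau)+8\gamma r\le11\gamma r .
\]
There are at most $(2d)^M\le e^{Mh}$ transcripts. By Theorem \ref{thm:dp}, Lemma \ref{lem:gen} applies with $H=Mh$. Together with \eqref{eq:par}, it shows that with probability at least $1-Cme^{-h}$,
\begin{equation}\label{eq:emp}
\Bigl|\frac1m\sum_ia_iQ_o(x_i)-\ip g{u_o}\Bigr|\le C\gamma r,\qquad o=1,2.
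\end{equation}

In each round, a pair whose score is more than $2h/\theta$ below the best available score is drawn with probability at most $e^{-2h}$. So, except with probability $2dMe^{-2h}\le e^{-h}$, every round satisfies $\max_{j\notin J}|G_{l,j}|\le\varsigma_lG_{l,j_l}+2h/\theta$. Since $\|u_2\|_1\le\sqrt k$,
\[
\ip{G_l}{u_2}\le\sqrt k\,\bigl(\varsigma_lG_{l,j_l}+2h/\theta\bigr).
\]
By \eqref{eq:par}, $2h\sqrt k/\theta\le16\gamma r$. Averaging over $l$ gives
\[
\frac1m\sum_ia_iQ_2(x_i)\le\sqrt{\frac kM}\cdot\frac1m\sum_ia_iQ_1(x_i)+16\gamma r .
\]
The lemma now follows from \eqref{eq:emp}, $\sqrt{k/M}\le\gamma$ and $|\ip g{u_1}|\le2r$. \qed
\end{proof}

\begin{lemma}[Estimate]\label{lem:est}
Let $U$ be any fixed matrix with at most $M$ orthonormal columns. With probability at least $1-3e^{-h}$, the Estimate step gives $\|\hat g-UU^\top g\|_2\le C\gamma r$.
\end{lemma}

\begin{proof}
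The event $\mathcal E=\{\|U^\top x\|_2>R\}$ has probability at most $\gamma^4$. For a unit vector $u$,
\[
|\E[a\ip xu\one_{\mathcal E}]|\le b(\tau)+\|\phi\|_{L_2}\|\ip xu\one_{\mathcal E}\|_{L_2}\le2\gamma r .
\]
So the bias is at most $2\gamma r$. Each summand has norm at most $\tau R$ and second moment at most $M(\sqrt{V(\tau)}+r)^2\le36M\rho_2^2r^2$. By \eqref{eq:bern} and \eqref{eq:par}, the sampling error is at most $C\gamma r$ with probability at least $1-2e^{-h}$. With probability at least $1-e^{-h}$ we have $\|Z\|_2\le\sqrt M+\sqrt{2h}$, and then \eqref{eq:par} bounds the added noise by $C\gamma r$. \qed
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:ind}}

\begin{proof}
We first record a standard property of hard thresholding \cite{jtk}: for every $z\in\mathbb R^d$,
\begin{equation}\label{eq:ht}
\|H_s(z)-\beta^*\|_2\le(1+\kappa/4)\|z-\beta^*\|_{(k)} .
\end{equation}
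This is trivial if $s\ge d$. Otherwise, let $S$ be the set of kept coordinates, $S^*=\operatorname{supp}\beta^*$ and $I=S\cup S^*$. The set $S\setminus S^*$ has at least $s-s^*$ elements, and their entries dominate those in $S^*\setminus S$. Hence
\[
\|H_s(z)-z_I\|_2^2\le\frac{s^*}{s-s^*}\|z_{S\setminus S^*}\|_2^2\le\frac{\kappa^2}{16}\|z_I-\beta^*\|_2^2 .
\]
Since $|I|\le k$, the triangle inequality gives \eqref{eq:ht}.

Let $t_0$ be the first $t\le T$ with $r_t<r_*$, or $t_0=T$ if there is none.

\medskip\noindent\textbf{Phase One ($t<t_0$).} We show by induction that $\|\beta^t-\beta^*\|_2\le r_t$ for all $t\le t_0$. This holds for $t=0$. Suppose it holds for some $t<t_0$. Every step uses a new batch, so Lemmas \ref{lem:tau}--\ref{lem:est} apply conditionally on the earlier outputs. With probability at least $1-O(me^{-h})$,
\[
\|\hat g-A\Delta\|_{(k)}\le\|\hat g-g_J\|_2+\|g_{J^c}\|_{(k)}+\|g-A\Delta\|_2\le C_2\gamma r_t ,
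\]
where $C_2$ is absolute. We choose $c_0$ small enough that $C_2\gamma<\kappa/4$. Since $\beta^t+\hat g-\beta^*=(A-I)\Delta+(\hat g-A\Delta)$, inequality \eqref{eq:ht} gives
\[
\|H_s(\beta^t+\hat g)-\beta^*\|_2\le(1+\kappa/4)(1-3\kappa/4)r_t\le r_{t+1}.
\]
This point is within $2r_t$ of $\beta^t$, so it is accepted. The total failure probability over all steps is $O(ne^{-h})=O((nd)^{-2})$.

\medskip\noindent\textbf{Phase Two ($t\ge t_0$).} Whatever the data are, the remaining steps have total length at most $2\sum_{t\ge t_0}r_t\le4r_{t_0}/\kappa$. Therefore
\begin{equation}\label{eq:final}
\|\beta^T-\beta^*\|_2\le(1+4/\kappa)\max\{r_*,r_T\}.
\end{equation}
We have $r_T\le Le^{-c_lT/8}$, $\rho_1^{-1}=O(\apriv)$ and $\rho_2^{-1}=O(\astat)$, with constants depending only on $c_l$. Substituting the two values of $r_*$ proves both error bounds.

For the running time, $G_1$ costs $O(md)$ operations, and each record is subtracted from it at most once. Each of the $M$ rounds costs a further $O(m+d)$. Algorithm \ref{alg:peel} is run only if $M<d$, and $\rho_1\ge1$ implies $M\le m$, so it costs $O(md)$ in total. The other steps of an iteration also cost $O(md)$. \qed
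\end{proof}

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

\begin{proof}
We use a tournament in the style of \cite{birge}. Split the differenced records into batches of size $m=\lfloor n/(6K(T+K))\rfloor$. Run the $T$ iterations of Algorithm \ref{alg:main} on separate batches for each sparsity $1,2,4,\dots,2^{K-1}$. This gives $K$ candidates.

For each pair of distinct candidates $\beta',\beta''$, put $r=\|\beta'-\beta''\|_2$ and $u=(\beta'-\beta'')/r$. On two new batches, run Threshold and Estimate at $\beta=(\beta'+\beta'')/2$, with radius $r$, with $U=u$, and with the parameters for sparsity $1$. Say that $\beta'$ beats $\beta''$ if $\ip{\hat g}u>0$, and that $\beta''$ beats $\beta'$ otherwise. Let $D(\beta')$ be the largest distance from $\beta'$ to a candidate that beats it, or $0$ if there is none. Return a candidate $\hat\beta$ that minimizes $D$. Each batch is read once, so privacy follows as in Theorem \ref{thm:dp}.

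The condition on $\apriv$ forces $s^*\le n$. Hence one candidate $\beta^\circ$ was computed with a sparsity in $[s^*,2s^*)$. With high probability its error is at most $\varrho$, the right side of \eqref{eq:final} for that sparsity.

Consider a comparison of $\beta^\circ$ with a candidate at distance $r\ge4\varrho/\kappa$. By symmetry, let $\beta'=\beta^\circ$. Then $\Delta=\frac r2u+\beta^*-\beta^\circ$ has norm at most $r$. Lowering the sparsity to $1$ can only increase $\rho_1,\rho_2$ and decrease $r_*$, so Lemmas \ref{lem:tau}, \ref{lem:curv} and \ref{lem:est} apply. With probability at least $1-6e^{-h}$,
\[
\ip{\hat g}u\ge\ip{A\Delta}u-C_2\gamma r\ge\frac{\kappa r}2-\varrho-C_2\gamma r>0 .
\]
So $\beta^\circ$ wins all such comparisons, and $D(\beta^\circ)\le4\varrho/\kappa$, with total failure probability $O(ne^{-h})$. If $\hat\beta\ne\beta^\circ$, one of the two beats the other. Hence $\|\hat\beta-\beta^\circ\|_2\le\max\{D(\hat\beta),D(\beta^\circ)\}\le4\varrho/\kappa$, and $\|\hat\beta-\beta^*\|_2\le(1+4/\kappa)\varrho$. \qed
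\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
In this proof $s=s^*$ and $C$ denotes absolute constants. Let $v$ range over the cube $[-s^{-1/2},s^{-1/2}]^s$, placed in the first $s$ coordinates, and put $t=\ip xv$. A parameter $\alpha\in(0,1/2]$ is chosen at the end.

\medskip\noindent\textbf{The models.} For Part 1, let $\chi=\cosh t$ and $p=\alpha\chi/(1-\alpha+\alpha\chi)$. Given $x$, set $y=0$ with probability $1-p$. Otherwise set
\[
y=B\bigl(\mu(t)+Z/\chi\bigr),\qquad \mu(t)=\frac{\alpha t}p=\alpha t+\frac{(1-\alpha)t}\chi,\qquad Z\sim N(0,1).
\]
Then $\E[y\mid x]=B\alpha t$, so $\beta^*=B\alpha v$.

Let $\zeta'=\min\{\zeta,1\}$. The noise equals $B((1-\alpha)t+Z)/\chi$ with probability $p\le\alpha\chi$. It equals $-B\alpha t$ with probability $1-p\le\min\{1,1/(\alpha\chi)\}\le(\alpha\chi)^{-\zeta'}$. Hence, uniformly in $t$,
\[
\E[|\xi|^{1+\zeta}\mid x]\le\alpha B^{1+\zeta}\Bigl(\chi^{-\zeta}\,\E_Z(|t|+|Z|)^{1+\zeta}+\chi^{-\zeta'}|t|^{1+\zeta}\Bigr)\le C_\zeta\,\alpha B^{1+\zeta},
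\]
for some $C_\zeta\ge1$. We take $B=\sigma(C_\zeta\alpha)^{-1/(1+\zeta)}$. Then Assumption \ref{as:mom}(a) holds, and $\|\beta^*\|_2\le\sigma\le L$.

Let $S$ be the derivative in $t$ of the conditional log-density of $y$, taken with respect to Lebesgue measure plus a unit mass at $0$. If $y=0$, then $S=-p\tanh t$. Otherwise $S=(2-p-Z^2)\tanh t+Z\chi\mu'(t)$, where $|\mu'|\le3$. Therefore
\begin{equation}\label{eq:score}
\E[S\mid x]=0,\qquad \E[|S|\mid x]\le C\alpha\cosh^2t .
\end{equation}

For Part 2, take $B=\sigma$ and $y=B(\alpha t+Z)$. Again $\beta^*=B\alpha v$, and the score $S=\alpha Z$ satisfies \eqref{eq:score}. The rest of the proof covers both parts.

Let $\hat v\in\mathbb R^s$ be the projection onto the unit ball of the first $s$ coordinates of $\hat\beta/(B\alpha)$. It is $(\varepsilon,\delta)$-DP, and $\|\hat\beta-\beta^*\|_2\ge B\alpha\|\hat v-v\|_2$. Let $\bar x_i$ be the first $s$ coordinates of $x_i$, and put $A_i=S_i\ip{\bar x_i}{\hat v-v}$.

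\medskip\noindent\textbf{Privacy bounds $\sum_i\E A_i$ from above.} Fix $v$. Let $\hat v^i$ be the output when record $i$ is replaced by an independent copy, and let $A_i'=S_i\ip{\bar x_i}{\hat v^i-v}$. Since $\hat v^i$ is independent of record $i$, \eqref{eq:score} and Cauchy--Schwarz give $\E A_i'=0$ and $\E|A_i'|\le C\alpha$. Both $|A_i|$ and $|A_i'|$ are at most $W_i=2|S_i|\|\bar x_i\|_2$, and $\E W_i\le C\alpha\sqrt s$. Condition on the data and apply DP to the positive and negative parts. This gives
\[
\E A_i\le\E A_i'+(e^\varepsilon-1)\E|A_i'|+2\delta\,\E W_i\le C_3\alpha\varepsilon
\]
for an absolute constant $C_3\ge1$, where we used $\delta\le\varepsilon/\sqrt s$.

\medskip\noindent\textbf{Accuracy bounds it from below.} Draw $v$ from the density $\Pi(v)\propto\prod_j(1-sv_j^2)^2$. It vanishes on the boundary of the cube and satisfies $\E\|\nabla\log\Pi\|_2^2=10s^2$. As $\hat v$ is bounded and the scores are integrable, we have $\sum_i\E_vA_i=\operatorname{div}_v\E_v\hat v$. Integration by parts and Cauchy--Schwarz give
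\[
\sum_i\E A_i=s-\E\ip{\hat v-v}{\nabla\log\Pi(v)}\ge s\Bigl(1-\sqrt{10\,\E\|\hat v-v\|_2^2}\Bigr).
\]

\medskip\noindent\textbf{Conclusion.} Choose $\alpha=s/(4C_3n\varepsilon)\le1/4$. Then $\sum_i\E A_i\le s/4$, which forces $\E\|\hat v-v\|_2^2>1/40$. Since $\|\hat v-v\|_2\le2$, some $v$ satisfies
\[
{\Pr}_v\bigl[\|\hat v-v\|_2>1/10\bigr]\ge\frac{1/40-1/100}4>\frac1{300}.
\]
On this event $\|\hat\beta-\beta^*\|_2\ge B\alpha/10$. The two choices of $B$ give the two claimed bounds. \qed
\end{proof}

\end{document}
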